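# Exact Worst-Case Rates for Distributed Linear Solvers under Angular Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system $Ax=b$ whose $N$ equations are spread over $m$ machines can be solved by projection methods, such as Accelerated Projection-Based Consensus (APC), or by gradient methods, such as the Distributed Heavy-Ball Method (D-HBM). The speed of the former is set by the condition number of $S$, the sum of the projectors onto the local row spaces. Velasevic, Parasnis, Brinton, and Azizan bounded this number through the smallest angle $\theta_H$ between these spaces, once in terms of $N$ and once in terms of $m$. Both bounds need $\cos\theta_H<1/(m-1)$. We replace them with exact worst-case values. First, we find the largest condition number compatible with $N$ and $\theta_H$, which strictly improves the first bound under a weaker hypothesis. Second, for linearly independent local spaces, we find the largest one compatible with $m$, $\theta_H$, and $\kappa(A^\top A)$. This formula contains the second bound and holds at every angle. It gives the sharp inequality $\kappa(S)\le(1+(m-2)\cos\theta_H)\,\kappa(A^\top A)$ and an exact angular criterion for APC to be guaranteed faster than D-HBM. We also solve the problem for arbitrary pairwise angle constraints. As a consequence, the optimal constant in the van der Sluis–Demmel theorem on block Jacobi scaling is $\vartheta-1$, where $\vartheta$ is the Lovász number of the complement of the sparsity graph.

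**Key words.** distributed algorithms, principal angles, condition number, block Jacobi scaling

**MSC codes.** 65F10, 65F35, 15A42, 68W15

## 1. Introduction

A linear system may be too large for one processor, or its equations may be collected at different sites. It is then solved by $m$ machines, each holding some of the $N$ equations and exchanging iterates with a server.

Two families of solvers are commonly used. Gradient-based methods, such as D-HBM [3], converge at a rate set by the condition number $\kappa_A$ of $A^\top A$. Projection-based methods, such as block Cimmino and APC [2], converge at a rate set by the condition number $\kappa_+(S)$ of the sum of the projectors onto the local row spaces.

To compare the families, Velasevic, Parasnis, Brinton, and Azizan [1] introduced the cross-machine angular heterogeneity $\theta_H$, the least angle between two local row spaces. With $c=\cos\theta_H$, their main theorems read as follows. If some machine holds $p$ equations and $(N-p)(p+1)c<1$, then

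$$\kappa_+(S)\le\frac{1+\Delta}{1-\Delta},\quad\text{where $\Delta$ is the larger root of }\Delta^2=(N-p)c(\Delta+p).\tag{1.1}$$

If $(m-1)c<1$, then

$$\kappa_+(S)\le\frac{1+(m-1)c}{1-(m-1)c}.\tag{1.2}$$

Estimates like (1.2) also occur as coherence bounds in sparse recovery [4, 5]. The strongest version we know is that of Feshchenko [7], related to work of Kassabov [6]. It replaces $(m-1)c$ by the spectral radius of the matrix of pairwise cosines, provided this radius is below one. All these estimates treat the two ends of the spectrum separately, and they give no bound on the condition number unless the local spaces are nearly orthogonal.

A second line of work applies because, for $A$ of full row rank, the nonzero spectrum of $S$ is that of $AA^\top$ after block Jacobi scaling. The theorems of van der Sluis [8] and Demmel [9] give $\kappa_+(S)\le m\kappa_A$, and for diagonal scaling $m$ may be replaced by the largest number of nonzeros in a row. The factor is one for bipartite patterns [10, 11]. Jambulapati et al. [12] proved the bound $\kappa_A^2$ for diagonal scaling and showed it to be tight up to a constant. These results make no quantitative use of angles.

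We determine the worst case exactly, both with and without knowledge of $\kappa_A$. To our knowledge, these values were not previously known.

### 1.1. Summary of Contributions

1. ***Exact Dependence on the Number of Equations.*** Theorem 4.1 gives the maximum of $\kappa_+(S)$ for given $N$ and $\theta_H$ whenever it is finite. For $c>0$ it is strictly below (1.1), and it is strictly below (1.2) when $m=N\ge3$.
2. ***Exact Dependence on the Number of Machines.*** Theorem 4.2 gives the maximum for given $m$, $\theta_H$, and $\kappa_A$, with no restriction on $\theta_H$. It also shows that (1.2) cannot be improved or extended using $m$ and $\theta_H$ alone.
3. ***Arbitrary Angle Patterns.*** Theorem 4.3 gives the maximum when each pair of machines has its own angle constraint. It yields the optimal form of the block scaling bounds above (Corollary 4.7).
4. ***Sharp Comparison of APC and D-HBM.*** Corollaries 4.4 and 4.5 determine how much worse conditioned APC can be, and when the angles force it to be faster.

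*Notation:* We write $[m]=\{1,\dots,m\}$, and $\mathbf 1$ and $J$ for the all-ones vector and matrix. The relation $X\preceq Y$ means that $Y-X$ is positive semi-definite. For nonzero $X\succeq0$, $\kappa_+(X)$ is the ratio of the largest to the smallest nonzero eigenvalue, written $\kappa(X)$ if $X$ is invertible. We set $\kappa_A=\kappa_+(A^\top A)$. The spectral radius of $C$ is $r(C)$, and the row space of $A_i$ is $\mathcal R(A_i)$.

## 2. Problem Formulation

### 2.1. The Setup

The system $Ax=b$ is consistent, and $A\in\mathbb R^{N\times n}$ has no zero row. There are $m\ge2$ machines, and machine $i$ holds a block $[A_i,b_i]$ of $p_i\ge1$ equations. Let $\Pi_i$ be the orthogonal projector onto $\mathcal R(A_i)$, and let

$$S=\sum_{i=1}^m\Pi_i .$$

### 2.2. Accelerated Projection-Based Consensus

APC starts from local solutions $x_i(0)$ and iterates

$$x_i(t+1)=x_i(t)+\gamma(I-\Pi_i)(\bar x(t)-x_i(t)),\qquad \bar x(t+1)=\frac\eta m\sum_i x_i(t+1)+(1-\eta)\bar x(t).$$

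It is formulated in [2] for $A$ of full row rank. With optimal parameters, APC and block Cimmino have rates

$$\rho_{\rm APC}=\frac{\sqrt{\kappa_+(S)}-1}{\sqrt{\kappa_+(S)}+1},\qquad \rho_{\rm BC}=\frac{\kappa_+(S)-1}{\kappa_+(S)+1}.$$

Both increase with $\kappa_+(S)$, so the worst case of $\kappa_+(S)$ determines the worst case of each rate.

### 2.3. Distributed Heavy-Ball Method

D-HBM applies Polyak's momentum method to $\frac12\|Ax-b\|^2$, with the gradient summed over the machines. Its optimal rate is $\rho_{\rm HBM}=(\sqrt{\kappa_A}-1)/(\sqrt{\kappa_A}+1)$. Hence $\rho_{\rm APC}<\rho_{\rm HBM}$ exactly when $\kappa_+(S)<\kappa_A$.

## 3. Geometric Notions of Data Heterogeneity

**Definition 3.1 (Angular Heterogeneity [1]).** For $i\ne j$, define $\theta_{ij}\in[0,\pi/2]$ by $\cos\theta_{ij}=\max|u^\top v|$, taken over unit vectors $u\in\mathcal R(A_i)$ and $v\in\mathcal R(A_j)$. Put $\theta_H=\min_{i\neq j}\theta_{ij}$. Let $\phi_{\min}$ be the least angle between the lines spanned by two rows on the same machine, or $\pi/2$ if there is no such pair.

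**Definition 3.2 (Independent Local Data).** The local data are *independent* if $\operatorname{rank}A=\sum_i\operatorname{rank}A_i$.

Full row rank implies independence. So does $(m-1)\cos\theta_H<1$, because

$$\Big\|\sum_i x_i\Big\|^2\ge\big(1-(m-1)\cos\theta_H\big)\sum_i\|x_i\|^2\qquad\text{for }x_i\in\mathcal R(A_i).$$

Thus every system covered by (1.1) or (1.2) has independent local data.

**Definition 3.3 (Cosine Profile).** A *cosine profile* is a symmetric matrix $C\in[0,1]^{m\times m}$ with zero diagonal. A system *obeys* $C$ if $\cos\theta_{ij}\le C_{ij}$ for all $i\ne j$. The graph $H$ of $C$ has the edges $ij$ with $C_{ij}>0$.

Let $\vartheta$ be the Lovász number of the complement of $H$. We use three facts from [14].

- **(L1)** If $Y\succeq0$ and $Y_{ij}=0$ for all distinct nonadjacent $i,j$, then $\mathbf 1^\top Y\mathbf 1\le\vartheta\operatorname{tr}Y$.
- **(L2)** If $H$ has an edge, there is a symmetric $W$, with zero diagonal and supported on the edges of $H$, such that $\lambda_{\min}(W)=-1$ and $\lambda_{\max}(W)=\vartheta-1$.
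- **(L3)** $\vartheta$ lies between the clique number and the chromatic number of $H$.

To *pad* a system is to give one machine further equations that involve only new variables. Padding preserves every $\theta_{ij}$, and the only nonzero eigenvalue it adds to $S$ is $1$.

## 4. Main Results

We begin with the number of equations. For integers $M\ge2$ and $1\le a\le M-1$, and for $0\le c<1/(M-1)$, put

$$\mu_\pm(a)=a-\frac M2\pm\sqrt{\Big(\frac M2-1\Big)^2+a(M-a)},\qquad \Psi_M(c)=\max_{1\le a\le M-1}\frac{1+c\,\mu_+(a)}{1+c\,\mu_-(a)}.$$

**Theorem 4.1.** *Let $M\ge\sum_i\min\{\operatorname{rank}A_i,2\}$ be an integer, for example $M=N$. If $\cos\theta_H\le c<1/(M-1)$, then*

$$\kappa_+(S)\le\Psi_M(c).$$

*Equality holds for an invertible $M\times M$ system with one equation per machine and $\cos\theta_H=c$. Moreover,*

$$g\big((M-1)c\big)\le\Psi_M(c)\le g\Big(c\sqrt{(M-1)^2+1}\Big),\qquad g(\delta)=\frac{1+\delta\sqrt{2-\delta^2}}{1-\delta^2},\tag{4.1}$$

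*where the upper estimate applies when its argument is below $1$.*

The proof, given in the supplement, has five steps.

1. We compress the problem to an $M\times M$ matrix $I+cE$ with $|E_{k\ell}|\le1$.
2. We show that it suffices to treat sign matrices of threshold type.
3. We find the spectra of the simplest such matrices, and confine the extreme eigenvalues of the others to a disc.
4. We show that no point of this disc does better than the simplest matrices.
5. We read off the condition number.

Theorem 4.1 applies whenever (1.1) does. Indeed, if $c>0$, the hypothesis of (1.1) gives

$$1>\Delta=(N-p)c\,(1+p/\Delta)>(N-p)(p+1)c\ge Nc.$$

Step 3 shows that $|\mu_\pm(a)|\le M-1$, and that the two moduli cannot both equal $M-1$ when $M\ge3$. Therefore

$$\Psi_N(c)\le\frac{1+(N-1)c}{1-(N-1)c}<\frac{1+\Delta}{1-\Delta},$$

with the first inequality strict for $N\ge3$. The range of $c$ cannot be enlarged, since $\Psi_M(c)\to\infty$ as $c\to1/(M-1)$.

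If one machine is known to hold $p\ge2$ equations, we may take $M=N-p+2$. Padding shows that the worst case is then at least $\Psi_{N-p+1}(c)$.

In terms of $\delta=c\sqrt{(M-1)^2+1}<1$, estimate (4.1) gives

$$\rho_{\rm BC}\le\frac{\delta}{\sqrt{2-\delta^2}},\qquad \rho_{\rm APC}\le\frac{\delta}{\sqrt{2-\delta^2}+\sqrt{2-2\delta^2}}.$$

For large $m=N$ and small $\delta$, these rates are below those implied by (1.2) by a factor approaching $\sqrt2$.

We turn to the number of machines. Once $(m-1)\cos\theta_H\ge1$, the angle alone no longer bounds $\kappa_+(S)$. We therefore also use $\kappa_A$, the quantity against which $\kappa_+(S)$ is to be compared.

**Theorem 4.2.** *Let $c\in[0,1]$ and $k\ge1$, and suppose $\cos\theta_H\le c$ and $\kappa_A\le k$. Put*

$$\alpha=\min\Big\{c,\frac{k-1}{k+m-1}\Big\},\qquad \beta=\min\Big\{c,\frac{k-1}{(m-1)k+1}\Big\}.$$

*(a) If the local data are independent, then*

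$$\kappa_+(S)\le F_m(c,k):=\frac{1+(m-1)\alpha}{1-(m-1)\beta}.\tag{4.2}$$

*For all $m,c,k$ and all block sizes $p_i\ge2$, a square invertible system attains equality.*

*(b) For arbitrary local data, (4.2) holds with $c$ in place of $\alpha$. In particular, $\kappa_+(S)\le(m-1)k+1$, and this last bound is attained for all $m$ and $k$.*

Since $\alpha,\beta\le c$, part (a) contains (1.2). It is strictly stronger exactly when $k(1-(m-1)c)<1+c$, which includes the whole range in which (1.2) is unavailable. For larger $k$ the two bounds agree, so (1.2) is optimal among bounds that use only $m$ and $\theta_H$.

The extremal systems are explicit. For positive definite $m\times m$ matrices $B_\pm$, let

$$A=\operatorname{diag}\big(B_+^{1/2},B_-^{1/2}\big),\quad\text{with row $i$ of each block on machine $i$.}\tag{4.3}$$

Write $\hat B_\pm$ for the symmetric rescalings of $B_\pm$ to unit diagonal. The two rows on each machine are orthogonal. Hence the spectrum of $S$ is the union of those of $\hat B_+$ and $\hat B_-$, and $\cos\theta_{ij}=\max_\pm|(\hat B_\pm)_{ij}|$. Now take

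$$B_+=\frac{I+\alpha(J-I)}{1-\alpha},\qquad B_-=\frac{I-\beta(J-I)}{1-(m-1)\beta}.\tag{4.4}$$

Both have spectrum in $[1,k]$, by the definitions of $\alpha$ and $\beta$. Since $\beta\le\alpha$, we get $\cos\theta_H=\alpha\le c$. The extreme eigenvalues of $S$ are $1+(m-1)\alpha$ and $1-(m-1)\beta$, so equality holds in (4.2). Padding with orthonormal rows gives larger block sizes.

Theorem 4.2(a) is a case of a result for general profiles. Let $\mathcal X(C,k)$ be the set of symmetric $m\times m$ matrices $X$ such that

$$\operatorname{tr}X=1,\qquad X_{ij}^2\le C_{ij}^2X_{ii}X_{jj}\ \ (i\ne j),\qquad D\preceq X\preceq kD\ \text{ for some diagonal }D\succeq0.$$

This set is compact and contains $I/m$. Let $\Lambda_+$ and $\Lambda_-$ be the maximum and minimum of $\mathbf 1^\top X\mathbf 1$ on it. The middle constraints are $2\times2$ linear matrix inequalities, so $\Lambda_\pm$ are values of semidefinite programs whose size depends only on $m$.

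**Theorem 4.3.** *Among systems with independent local data that obey $C$ and have $\kappa_A\le k$, the maximum of $\kappa_+(S)$ is $\Lambda_+/\Lambda_-$. It is attained with two equations per machine. Moreover,*

$$\Lambda_+\le\min\Big\{1+r(C),\frac{\vartheta k}{k+\vartheta-1}\Big\},\qquad \Lambda_-\ge\max\Big\{1-r(C),\frac{\vartheta}{(\vartheta-1)k+1}\Big\}.\tag{4.5}$$

*Both are equalities if $C=c(J-I)$ or if $C$ is the adjacency matrix of a graph.*

The supplement proves Theorems 4.2 and 4.3 together.

1. We turn each nonzero eigenvalue of $S$ into a point of $\mathcal X(C,k)$.
2. We realize the two optimal points in a single system of the form (4.3).
3. We apply (L1) to both $X-D$ and $kD-X$ to obtain (4.5).
4. We verify the equality cases.
5. We treat dependent local data through a minimum-norm decomposition of the eigenvector.

The terms $1\pm r(C)$ in (4.5) are Feshchenko's bounds [7], and the weaker estimate $\Lambda_+\le\vartheta$ is Lovász's (L1). The quantity $(m-1)(k-1)/(k+m-1)$ also occurs in a bound of Arioli and Romani [13] for the scalar Jacobi iteration. Table 1 summarizes the results.

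*Table 1. Bounds on $\kappa_+(S)$ for independent local data.*

| Information used | Earlier bounds | Exact worst case |
|---|---|---|
| $N,\ c$ | (1.1); (1.2) with $m=N$ | $\Psi_N(c)$ |
| $m,\ c,\ k$ | (1.2); $mk$ [9] | $F_m(c,k)$ |
| $C,\ k$ | $\frac{1+r(C)}{1-r(C)}$ if $r(C)<1$ [7] | $\Lambda_+/\Lambda_-$ |
| $H,\ k$ | $mk$ [9]; $k^2$ [12] | $k\,\frac{(\vartheta-1)k+1}{k+\vartheta-1}$ |

### 4.1. Comparison of $\rho_{\rm APC}$ and $\rho_{\rm HBM}$

**Corollary 4.4.** *If the local data are independent, then*

$$\kappa_+(S)\le\big(1+(m-2)\cos\theta_H\big)\,\kappa_A .$$

*Equality is attained for every $m\ge2$ and every $\theta_H\in(0,\pi/2]$.*

*Proof.* Take $c=\cos\theta_H$ and $k=\kappa_A$. The definitions of $\beta$ and $\alpha$ give

$$1-(m-1)\beta\ge\frac m{(m-1)k+1},\qquad \frac{1+(m-1)\alpha}k\le1-\alpha.$$

Hence

$$\frac{F_m(c,k)}k\le\frac{(m-1)(1+(m-1)\alpha)+1-\alpha}m=1+(m-2)\alpha\le1+(m-2)c.$$

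For $c<1$ and $k=(1+(m-1)c)/(1-c)$, each inequality is an equality. The system (4.3)–(4.4) then has $\cos\theta_H=c$ and $\kappa_A=k$. ∎

With $\delta=(m-1)\cos\theta_H$, it is shown in [1] that APC is faster than D-HBM if $\cos^2\phi_{\min}>2\delta/(1+\delta)$. The exact threshold for $\cos\phi_{\min}$ is $\delta$.

**Corollary 4.5.** *Fix $m\ge2$ and $\theta,\phi\in(0,\pi/2]$. The inequality $\rho_{\rm APC}<\rho_{\rm HBM}$ holds for every system of full row rank with $\theta_H=\theta$ and $\phi_{\min}=\phi$ if and only if*

$$\cos\phi>(m-1)\cos\theta .$$

*Proof.* Put $c=\cos\theta$ and $\delta=(m-1)c$.

Suppose $\cos\phi>\delta$. Two rows at angle $\phi$ give a $2\times2$ principal submatrix $B$ of $AA^\top$ with

$$\frac{4\kappa(B)}{(1+\kappa(B))^2}=\frac{4\det B}{(\operatorname{tr}B)^2}\le\sin^2\phi.$$

By interlacing and (4.2),

$$\kappa_A\ge\kappa(B)\ge\frac{1+\cos\phi}{1-\cos\phi}>\frac{1+\delta}{1-\delta}\ge\kappa_+(S).$$

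Suppose instead that $\cos\phi\le\delta$, and let

$$k=\max\Big\{\frac{1+\cos\phi}{1-\cos\phi},\ \frac{1+\delta}{1-c}\Big\}.$$

Then $\alpha=c$ and $k(1-\delta)\le1+\delta$. Pad one machine of (4.3)–(4.4) with two rows at angle $\phi$, each of squared norm $1/(1-\cos\phi)$. The resulting system has $\theta_H=\theta$, $\phi_{\min}=\phi$, $\kappa_A=k$, and $\lambda_{\max}(S)=1+\delta$. Also,

$$\lambda_{\min}(S)=\max\Big\{1-\delta,\frac m{(m-1)k+1}\Big\}\le\max\Big\{1-\delta,\frac2{k+1}\Big\}\le\frac{1+\delta}k.$$

So $\kappa_+(S)\ge\kappa_A$. ∎

The next result is the counterpart of Corollary 4.4 in terms of $N$. Its proof is in the supplement.

**Proposition 4.6.** *If $A$ has full row rank, then $\kappa_+(S)\le(\sqrt{N+2}-1)^2\kappa_A$ for every partition. For $N\ge3$, no factor below $(\sqrt N-1)^2-N^{-1/2}$ has this property.*

Thus van der Sluis's factor $N$ for diagonal scaling has optimal value $N-2\sqrt N+O(1)$.

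### 4.2. Comparison with Optimal Local Scaling

Replacing $A_i$ by $T_iA_i$ with $T_i$ invertible does not change $S$. Our bounds therefore also compare projection with the best possible local preconditioning.

**Corollary 4.7.** *Let $H$ be a graph on $[m]$ with at least one edge. Let $B$ be a positive definite block matrix with $B_{ij}=0$ for distinct nonadjacent $i,j$, and let $B_0$ be its block diagonal part. Put $\kappa^\star=\inf_T\kappa(TBT^\top)$, taken over invertible block diagonal $T$. Then*

$$\kappa\big(B_0^{-1/2}BB_0^{-1/2}\big)\le\kappa^\star\,\frac{(\vartheta-1)\kappa^\star+1}{\kappa^\star+\vartheta-1}\le\min\{\vartheta-1,\kappa^\star\}\,\kappa^\star .$$

*The first inequality is attained, with $2\times2$ blocks, for every $H$ and every value of $\kappa^\star$. In particular, the constant $\vartheta-1$ is optimal for every $H$.*

*Proof.* The system $A=TB^{1/2}$ obeys the adjacency matrix of $H$. It has $\kappa_A=\kappa(TBT^\top)$ and $S=B^{1/2}B_0^{-1}B^{1/2}$. Apply Theorem 4.3 and take the infimum over $T$. The second inequality follows from $\vartheta\ge2$ and $\kappa^\star\ge1$.

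If $A$ is extremal in Theorem 4.3, then $B=AA^\top$ has $\kappa^\star\le k$ and attains the bound evaluated at $k$. The bound is strictly increasing, so $\kappa^\star=k$. Letting $k\to\infty$ proves the last claim. ∎

By (L3), $\vartheta-1$ is at most the maximum degree of $H$, so it is smaller than the factors in [8, 9]. For bipartite $H$ we have $\vartheta=2$ and recover [10, 11].

## 5. Illustrative Examples

**Example 1.** Let $N=m=4$ and $\cos\theta_H=0.1$. The bounds (1.1) and (1.2) are about $6.09$ and $1.857$. The true worst case is $\Psi_4(0.1)=(10+\sqrt5)/(10-\sqrt5)\approx1.576$.

**Example 2.** Let $m=10$ and $\kappa_A\le9$, with independent local data. The scaling bounds $mk$ and $k^2$ are $90$ and $81$. If $\cos\theta_H\le0.11$, then (1.2) gives $199$, while the true worst case is $16.318$. If $\cos\theta_H\le0.8$, then (1.2) does not apply, and the true worst case is $41$. Combining the earlier eigenvalue estimates $\lambda\le1+(m-1)c$ and $\lambda\ge1/k$ would give $17.91$ and $73.8$.

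**Example 3.** Place an odd number $m$ of machines on a ring, with variables shared only between neighbors, and let $A$ have full row rank. Here $\vartheta=1+1/\cos(\pi/m)$ [14]. Whatever the angles, $\kappa_+(S)\le\kappa_A/\cos(\pi/m)$. This factor is optimal and tends to $1$, whereas counting nonzero blocks per row gives $3$.

## 6. Conclusion and Future Directions

We found the exact worst-case rates of APC and block Cimmino in terms of $N$ and $\theta_H$. For independent local data, we also found them in terms of $\kappa_A$ and any set of pairwise angle constraints. These values give sharp comparisons with D-HBM and with optimal block scaling.

Two cases remain open. The equality statements of Theorems 4.2 and 4.3 use two equations per machine, and we do not know the exact value for prescribed block sizes of which some equal one. For dependent local data, we have shown Theorem 4.2(b) to be exact only when $c=1$ or $k(1-c)\ge1+(m-1)c$.

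## Supplementary Materials: Proofs

### S1. Proof of Theorem 4.1

Several ingredients come from earlier work. Controlling both ends of a spectrum through the trace of the square goes back to [15, 16]. Zhan [17] found the largest spread $\lambda_{\max}-\lambda_{\min}$ when all entries, including the diagonal, range over $[-1,1]$. Threshold structure is used for the spread of graphs in [18]. A spectral gap around zero for threshold sign matrices is due to Xiong and Hou [19], and we prove directly what we need of it.

Let $\mathcal E$ be the set of symmetric $M\times M$ matrices with zero diagonal and entries in $[-1,1]$. For $K\ge1$, put

$$h_K(E)=\lambda_{\max}(E)-K\lambda_{\min}(E),\qquad R=\sqrt{(M-1)^2+1}.$$

**Step 1.** Let the columns of $V_i$ be an orthonormal basis of $\mathcal R(A_i)$, and put $V=[V_1\ \cdots\ V_m]$. Then $S=VV^\top$ has the same nonzero eigenvalues as $G=V^\top V$.

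Let $\xi$ and $\zeta$ be eigenvectors for the largest and smallest eigenvalues of $G$, with blocks $\xi_i$ and $\zeta_i$. Compress $G$ to the subspace $\bigoplus_i\operatorname{span}\{\xi_i,\zeta_i\}$, using an orthonormal basis of each summand. This subspace has dimension at most $M$. It contains $\xi$ and $\zeta$, so the extreme eigenvalues are unchanged.

The compressed matrix has unit diagonal and off-diagonal entries of modulus at most $c$. Its extreme eigenvalues enclose $1$, so we may append an identity block without changing them. We obtain a matrix $I+cE$ with $E\in\mathcal E$. It is positive definite because $(M-1)c<1$. Hence

$$\kappa_+(S)=\kappa(G)=\kappa(I+cE).$$

**Step 2.** For $\epsilon\in\{\pm1\}^M$, let $T_\epsilon\in\mathcal E$ have off-diagonal entries $(T_\epsilon)_{k\ell}=\epsilon_{\max(k,\ell)}$. We claim that

$$h_K(E)\le\max_\epsilon h_K(T_\epsilon)\qquad\text{for all }E\in\mathcal E.\tag{S1}$$

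Take unit vectors $x,y$, and put $u=x+\sqrt K\,y$ and $v=x-\sqrt K\,y$. Suppose first that no $u_k$ vanishes, and let $t_k=v_k/u_k$. Then

$$w_{k\ell}:=x_kx_\ell-Ky_ky_\ell=\tfrac12u_ku_\ell(t_k+t_\ell).$$

Relabel the indices so that $|t_1|\le\dots\le|t_M|$, and choose signs with $\epsilon_\ell t_\ell=|t_\ell|$. For $k<\ell$ we have $\epsilon_\ell(t_k+t_\ell)\ge0$. With $\Sigma=\operatorname{diag}(\operatorname{sgn}u_k)$, it follows that

$$x^\top Ex-Ky^\top Ey\le\sum_{k\ne\ell}|w_{k\ell}|=(\Sigma x)^\top T_\epsilon(\Sigma x)-K(\Sigma y)^\top T_\epsilon(\Sigma y)\le h_K(T_\epsilon).$$

Pairs of unit vectors with all $u_k\ne0$ are dense. Taking the supremum over them proves (S1).

**Step 3.** The sign $\epsilon_1$ does not occur in $T_\epsilon$, and flipping $\epsilon_M$ conjugates $T_\epsilon$ by $\operatorname{diag}(1,\dots,1,-1)$. We may therefore assume $\epsilon_1=\epsilon_2$ and $\epsilon_M=\epsilon_{M-1}$.

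*Case 1: $\epsilon$ changes sign at most once.* Up to conjugation by a signed permutation matrix, $T_\epsilon$ equals

$$E_a=\begin{bmatrix}J_a-I&J\\ J&I-J_{M-a}\end{bmatrix}$$

for some $1\le a\le M-1$. The two constant sequences give $E_{M-1}$ and $E_1$.

On vectors that sum to zero on each block, $E_a$ has eigenvalues $\pm1$. On vectors that are constant on each block, it acts as

$$\begin{bmatrix}a-1&\sqrt{a(M-a)}\\ \sqrt{a(M-a)}&1-M+a\end{bmatrix},$$

whose eigenvalues are $\mu_\pm(a)$. With $t=2a-M$ and $s=\sqrt{2R^2-t^2}$, we have $\mu_\pm(a)=(t\pm s)/2$. Since $|t|\le M-2$ and $s\ge M$,

$$\mu_+(a)\ge1,\qquad\mu_-(a)\le-1,\qquad\mu_+(a)^2+\mu_-(a)^2=R^2.\tag{S2}$$

So $\mu_\pm(a)$ are the extreme eigenvalues of $E_a$, and $|\mu_\pm(a)|\le M-1$.

*Case 2: $\epsilon$ changes sign at least twice.* Define $\tau_k\in\mathbb R^M$ by $(\tau_k)_\ell=\epsilon_{\max(k,\ell)}$ for all $\ell$, including $\ell=k$. Then

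$$T_\epsilon^2=I+\sum_{k=2}^{M-1}\tau_k\tau_k^\top .\tag{S3}$$

To check this, note that both sides have diagonal entries $M-1$. For $i<j$, put $q_k=(\tau_k)_i(\tau_k)_j$. The $(i,j)$ entry is $\sum_kq_k-q_i-q_j$ on the left and $\sum_kq_k-q_1-q_M$ on the right. These agree because $q_1=q_i=\epsilon_i\epsilon_j$ and $q_j=q_M=1$. By (S3), every eigenvalue of $T_\epsilon$ has modulus at least $1$.

There are indices $1<k_1<k_2<k_3<M$ at which $\epsilon$ alternates in sign. Consider the principal submatrix on $\{1,k_1,k_2,k_3,M\}$. After its first and last signs are normalized as above, it is similar to $\pm T_{(1,1,-1,1,1)}$.

The matrix $T_{(1,1,-1,1,1)}$ has eigenvalue $3$ on $(1,1,0,1,1)^\top$, and eigenvalue $-1$ on $e_1-e_2$ and $e_4-e_5$. On the orthonormal pair $\frac12(1,1,0,-1,-1)^\top$, $e_3$, it acts as $\left[\begin{smallmatrix}-1&-2\\-2&0\end{smallmatrix}\right]$. Its second largest eigenvalue is thus $(\sqrt{17}-1)/2>\sqrt2$.

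By Cauchy interlacing, the second largest or the second smallest eigenvalue of $T_\epsilon$ has square greater than $2$. Since $\operatorname{tr}T_\epsilon^2=M(M-1)$,

$$\lambda_{\max}(T_\epsilon)^2+\lambda_{\min}(T_\epsilon)^2\le M(M-1)-(M-3)-2=(M-1)^2.$$

The Cauchy–Schwarz inequality now gives $h_K(T_\epsilon)\le(M-1)\sqrt{1+K^2}$.

**Step 4.** Let $\Phi(K)=\max_a h_K(E_a)$. By (S2), the points $P_a=(\mu_+(a),-\mu_-(a))$ lie on the circle of radius $R$ about the origin. Put $\omega=\arcsin(1/R)$. The points $P_1=(1,M-1)$ and $P_{M-1}=(M-1,1)$ make angle $\omega$ with the vertical and horizontal axes, respectively.

When $a$ increases by $1$, $t$ increases by $2$. Also, $s$ changes by at most $2$, because $|ds/dt|=|t|/s<1$. Since $P_a=\frac12(s+t,\,s-t)$, we get $\|P_{a+1}-P_a\|\le2$. Consecutive points therefore subtend an angle of at most $2\omega$.

It follows that the direction $(1,K)$ lies within angle $\omega$ of some $P_a$. As $h_K(E_a)=P_a\cdot(1,K)$ and $R\cos\omega=M-1$,

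$$(M-1)\sqrt{1+K^2}\le\Phi(K)\le R\sqrt{1+K^2}.\tag{S4}$$

Combining (S1), Step 3, and the left inequality gives $h_K(E)\le\Phi(K)$ for all $E\in\mathcal E$.

**Step 5.** Take $K=\Psi_M(c)$. By its definition, $c\,\Phi(K)=K-1$. So $c\,h_K(E)\le K-1$ for all $E\in\mathcal E$, which says that $\kappa(I+cE)\le K$. With Step 1, this proves the bound.

For equality, let $a$ attain the maximum in $\Psi_M(c)$, and give one row of $A=(I+cE_a)^{1/2}$ to each of $M$ machines. The rows have unit norm, so $S=I+cE_a$ and $\cos\theta_H=c$.

Finally, (S4) gives

$$(M-1)c\le\frac{K-1}{\sqrt{1+K^2}}\le Rc.$$

The middle expression is an increasing bijection from $[1,\infty)$ onto $[0,1)$ with inverse $g$. This proves (4.1). ∎

### S2. Proofs of Theorems 4.2 and 4.3

Scale $A$ so that its least nonzero singular value is $1$. Then

$$\|A^\top z\|^2\le k\|z\|^2\ \text{ for all }z,\qquad\|A^\top z\|^2\ge\|z\|^2\ \text{ for }z\in\operatorname{range}A.\tag{S5}$$

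**Step 1.** Let $Sx=\lambda x$ with $\lambda>0$ and $\|x\|=1$. Put $x_i=\lambda^{-1/2}\Pi_ix$ and $X_{ij}=x_i^\top x_j$. Then

$$\operatorname{tr}X=1,\qquad\mathbf 1^\top X\mathbf 1=\lambda^{-1}\|Sx\|^2=\lambda,\qquad X_{ij}^2\le C_{ij}^2X_{ii}X_{jj}\quad(i\ne j).$$

Choose $z_i\in\operatorname{range}A_i$ with $A_i^\top z_i=x_i$, and let $D=\operatorname{diag}(\|z_i\|^2)$.

We always have $\operatorname{range}A\subseteq\bigoplus_i\operatorname{range}A_i$. For independent local data the dimensions agree, so the two spaces are equal. For every $t\in\mathbb R^m$, the stacked vector $z=(t_iz_i)_i$ then lies in $\operatorname{range}A$. It satisfies $\|z\|^2=t^\top Dt$ and $\|A^\top z\|^2=t^\top Xt$. By (S5), $D\preceq X\preceq kD$.

Thus $X\in\mathcal X(C,k)$, and $\Lambda_-\le\lambda\le\Lambda_+$.

**Step 2.** Conversely, let $X\in\mathcal X(C,k)$ with associated matrix $D$. We have $X_{ii}=0$ exactly when $D_{ii}=0$, and in that case row $i$ of $X$ vanishes. Replace each such diagonal entry by $1$ in both matrices, and call the results $X'$ and $D'$.

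The matrix $B=D'^{-1/2}X'D'^{-1/2}$ has spectrum in $[1,k]$, and $|\hat B_{ij}|\le C_{ij}$ for $i\neq j$. The unit vector $w=(\sqrt{X_{ii}})_i$ satisfies $w^\top\hat Bw=\mathbf 1^\top X\mathbf 1$.

Let $B_+$ and $B_-$ arise in this way from a maximizer and a minimizer. The system (4.3) is invertible, obeys $C$, and has $\kappa_A\le k$. It also has $\lambda_{\max}(S)\ge\Lambda_+$ and $\lambda_{\min}(S)\le\Lambda_-$. In particular $\Lambda_->0$, and by Step 1 the maximum of $\kappa_+(S)$ is $\Lambda_+/\Lambda_-$.

**Step 3.** For $X\in\mathcal X(C,k)$, put $\sigma=\mathbf 1^\top X\mathbf 1$ and $d=\operatorname{tr}D$. With $w$ as in Step 2,

$$|\sigma-1|\le w^\top Cw\le r(C).\tag{S6}$$

The inequalities $D\preceq X\preceq kD$ give $\sigma/k\le d\le\sigma$. Both $X-D$ and $kD-X$ satisfy the hypotheses of (L1), so

$$\sigma-d\le\vartheta(1-d),\qquad kd-\sigma\le\vartheta(kd-1).$$

Consequently,

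$$\sigma\Big(1+\frac{\vartheta-1}k\Big)\le\sigma+(\vartheta-1)d\le\vartheta\le\sigma+(\vartheta-1)kd\le\sigma\big(1+(\vartheta-1)k\big).$$

Together with (S6), this proves (4.5).

**Step 4.** If $C=0$, then $\vartheta=1$ and $\Lambda_\pm=1$.

If $C=c(J-I)$ with $c>0$, then $\vartheta=m$ and $r(C)=(m-1)c$. The right-hand sides of (4.5) become $1+(m-1)\alpha$ and $1-(m-1)\beta$. Both are eigenvalues of $S$ for the system (4.3)–(4.4), so equality holds by Step 1. This also proves Theorem 4.2(a).

If $C$ is a nonzero adjacency matrix, take $W$ from (L2) and set

$$G_+=I+\frac{k-1}{k+\vartheta-1}\,W,\qquad G_-=I-\frac{k-1}{(\vartheta-1)k+1}\,W.$$

Both matrices are positive definite with unit diagonal and condition number $k$. Their off-diagonal entries are supported on $H$. Furthermore,

$$\lambda_{\max}(G_+)=\frac{\vartheta k}{k+\vartheta-1},\qquad\lambda_{\min}(G_-)=\frac\vartheta{(\vartheta-1)k+1}.$$

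Use $B_\pm=G_\pm/\lambda_{\min}(G_\pm)$ in (4.3). By Step 1, equality holds in (4.5). This completes the proof of Theorem 4.3.

**Step 5.** It remains to prove Theorem 4.2(b). Let $x$ and $\lambda$ be as in Step 1. The estimate (S6) uses only the trace and angle constraints, which hold without independence. So $|\lambda-1|\le(m-1)c$.

Since $x\in\mathcal R(A)$, we can write $x=A^\top z$ with $z\in\operatorname{range}A$. By (S5), $d:=\|z\|^2\le1$. Split $z$ into blocks $z_i$, and put

$$y_i=A_i^\top z_i,\qquad Y_{ij}=y_i^\top y_j,\qquad D=\operatorname{diag}(\|z_i\|^2).$$

Then $\mathbf 1^\top Y\mathbf 1=\|x\|^2=1$, and $kD-Y\succeq0$ by the first half of (S5). Applying (L1) for the complete graph gives $kd-1\le m(kd-\operatorname{tr}Y)$. Hence

$$\operatorname{tr}Y\le\frac{(m-1)k+1}m.$$

Because $y_i\in\mathcal R(A_i)$, the Cauchy–Schwarz inequality yields

$$1=\sum_i(\Pi_ix)^\top y_i\le\sqrt{\lambda\operatorname{tr}Y}.$$

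So $\lambda\ge m/((m-1)k+1)$, and altogether $1-(m-1)\beta\le\lambda\le1+(m-1)c$. Taking $c=1$ gives $\kappa_+(S)\le(m-1)k+1$.

For equality, start from (4.3)–(4.4) with $c=1$. Introduce a new variable $x_0$ and give every machine the equation $x_0/\sqrt m=0$. This adds the eigenvalue $1$ to $A^\top A$ and the eigenvalue $m$ to $S$. Hence $\kappa_A\le k$ and $\kappa_+(S)=(m-1)k+1$. ∎

### S3. Proof of Proposition 4.6

**Step 1.** We show that every $N\times N$ matrix with $0\preceq Q\preceq I$ satisfies

$$Q\preceq(N+1-\operatorname{tr}Q)\operatorname{diag}(Q).\tag{S7}$$

Let $q_j$ be the columns of $Q^{1/2}$, and let $w$ be a unit vector. Put $\gamma_j=(q_j^\top w)^2/Q_{jj}\in[0,1]$, with $\gamma_j=0$ if $Q_{jj}=0$. Summing the inequalities $(1-\gamma_j)(1-Q_{jj})\ge0$ gives

$$\sum_j\gamma_j\le N-\operatorname{tr}Q+w^\top Qw\le N+1-\operatorname{tr}Q.$$

For every $x$, the Cauchy–Schwarz inequality gives $(w^\top Q^{1/2}x)^2\le\big(\sum_j\gamma_j\big)\sum_jQ_{jj}x_j^2$. Maximizing over $w$ proves (S7).

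**Step 2.** Multiply each $A_i$ on the left by an orthogonal matrix that makes its rows mutually orthogonal. This changes neither $S$ nor $A^\top A$. Scale $B=AA^\top$ so that $I\preceq B\preceq kI$ with $k=\kappa_A$, and let $B_0=\operatorname{diag}(B)$. Then $\kappa_+(S)=\kappa(B_0^{-1/2}BB_0^{-1/2})$.

The case $k=1$ is immediate. Otherwise, apply (S7) to $Q=(B-I)/(k-1)$ and to $I-Q$. We obtain numbers $u,v\ge1$ with $u+v=N+2$ such that

$$B-I\preceq u(B_0-I),\qquad kI-B\preceq v(kI-B_0).$$

Since $B/k\preceq I\preceq B$, these imply

$$\frac{k+u-1}{uk}\,B\preceq B_0\preceq\frac{(v-1)k+1}v\,B.$$

Therefore

$$\frac{\kappa_+(S)}k\le\frac{u\,((v-1)k+1)}{v\,(k+u-1)}.\tag{S8}$$

For fixed $u$ and $v$, the right-hand side is monotone in $k\ge1$. It equals $1$ at $k=1$, and its limit as $k\to\infty$ is

$$u\Big(1-\frac1v\Big)=N+3-v-\frac{N+2}v\le(\sqrt{N+2}-1)^2.$$

The last quantity is at least $1$ for $N\ge2$, so the upper bound follows.

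**Step 3.** For the lower bound, let $v=\lceil\sqrt N\rceil$ and $u=N-v\ge1$. Give one row of $A=B^{1/2}$ to each of $N$ machines, where

$$B=\operatorname{diag}\Big(I_u+\frac{k-1}uJ_u,\ \ kI_v-\frac{k-1}vJ_v\Big).$$

Then $\kappa_A=k$, and $S$ has the eigenvalues $uk/(k+u-1)$ and $v/((v-1)k+1)$. So $\kappa_+(S)/k$ is at least the right-hand side of (S8) for these $u$ and $v$. As $k\to\infty$, that expression tends to

$$(N-v)\Big(1-\frac1v\Big)=(\sqrt N-1)^2-\frac{(v-\sqrt N)^2}v\ge(\sqrt N-1)^2-N^{-1/2}.\qquad∎$$
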